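# Is nonlinearity still noise for deep linear attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of in-context learning predicts that a single-index teacher acts as a noisy linear teacher on one reduced linear-attention layer fitted by ridge regression. We prove that this equivalence holds for unreduced networks of any fixed depth and number of heads, and for teachers with no index structure. With $\Theta(d^2)$ pretraining prompts in dimension $d$, every fixed nesting of minima and maxima of the non-convex training loss, over weights of bounded operator norm, has the same asymptotic value for a teacher and for its linear counterpart. It follows that the two problems admit the same pairs of training and test errors. For block-diagonal weights and diverse tasks, we also prove that projected gradient descent gives the same errors after any fixed number of steps.

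## 1 Introduction

Lu et al. (2025) and Letey et al. (2026b) derived asymptotic formulas for in-context learning (ICL) of linear regression by a reduced linear-attention layer. Letey et al. (2026a) extended them to single-index teachers: the first Hermite mode of the link acts as signal and the other modes act as label noise. Their derivation matches the second moments of the features in a ridge regression. It contains heuristic steps, as does the linear theory it invokes. Gu et al. (2026) give replica predictions for related one-layer models.

For a deep network, pretraining is no longer a regression on fixed features, so this argument does not apply. Vladymyrov et al. (2024) and Sun et al. (2025) showed that deep linear attention remains a linear predictor of the query. That limits what it can express, but does not determine what it learns from finitely many prompts. Bordelon et al. (2025) study the effect of depth for linear teachers.

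Outside ICL, Thrampoulidis et al. (2015) proved a nonlinearity–noise equivalence for convex regularised least squares. Montanari and Saeed (2022) proved universality of non-convex minima for predictors that depend on finitely many linear functions of the parameters. Deep attention is not of that form.

We extend the main result of Letey et al. (2026a) in three directions, with proofs.

- **Architecture.** The network is unreduced, with any fixed depth and number of heads.
- **Teacher.** Each task can be any conditional law of the label with bounded moments.
- **Training.** The equivalence covers non-convex optimisation problems, nested min–max problems and gradient descent.

The main step is to show that the training landscape is asymptotically invariant under rotations that mix labels between prompts. Such rotations can turn arbitrary labels into Gaussian ones.

## 2 Setup

**Teachers.** A teacher is a law of $(x,y)$ with $x\sim\mathcal N(0,I_d)$. Its linear part and residual variance are
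$$\beta=\mathbb E[yx],\qquad \nu=\mathbb Ey^2-|\beta|^2 .$$
Its *twin* is a linear teacher $y^\circ=\beta^\circ\cdot x^\circ+\mathcal N(0,\nu^\circ)$, with independent noise and $(\beta^\circ,\nu^\circ)\approx(\beta,\nu)$. A circle marks quantities computed with all teachers replaced by their twins.

**Prompts.** A prompt consists of $\ell$ context pairs and one query pair, drawn independently from one teacher. There are $n$ independent training prompts, assigned in any fixed way to $k$ teachers. The teacher of a test prompt is drawn from an arbitrary distribution.

**Proportional limit.** As $d\to\infty$, we assume:

- **(A1)** $\ell/d\to\alpha\in(0,\infty)$, $n/d^2\to\tau\in(0,\infty)$, and $k=o(n)$.
- **(A2)** For each $p$, $\mathbb E|y|^p$ is bounded uniformly over $d$ and all teachers.
- **(A3)** $|\beta-\beta^\circ|+|\nu-\nu^\circ|\le\varepsilon_d$ for all teachers, where $\varepsilon_d\to0$.

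**Deep linear-attention predictor.** The context tokens are $z_i=(x_i,y_i)$ and the query token is $(x_{\rm test},0)$. Layer $t=1,\dots,D$ updates every token by
$$z\leftarrow z+\sum_{h=1}^H V_{t,h}\Big(\frac1\ell\sum_{i=1}^{\ell}z_iz_i^\top\Big)M_{t,h}\,z,$$
where the inner sum uses the current context tokens. The prediction is the last coordinate of the final query token.

The depth $D$ and number of heads $H$ are fixed. Write $W=(V_{t,h},M_{t,h})_{t,h}$, let $\|W\|$ be the largest operator norm of these matrices, and set $\mathcal W_R=\{\|W\|\le R\}$.

Let $G=\ell^{-1}\sum_i z_iz_i^\top$ be the Gram matrix of the input context. Each layer applies one matrix to all tokens, so by induction
$$\hat y=x_{\rm test}\cdot\theta_W(G).$$
Here $\theta_W(G)$ consists of the first $d$ coordinates of a fixed noncommutative polynomial in $G$, the weights and their transposes, applied to the last basis vector $\iota$. Hence, on $\mathcal W_R$ and for $\|G\|,\|G'\|\le\Lambda$,
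$$|\theta_W(G)|\le C(1+\Lambda)^C,\qquad |\theta_W(G)-\theta_{W'}(G')|\le C(1+\Lambda)^C\big(\|W-W'\|+\|G-G'\|\big).\tag{1}$$

**Errors.** Write $|a|_n^2=n^{-1}\sum_\mu a_\mu^2$. Training prompt $\mu$ has Gram matrix $G_\mu$ and query pair $(x_\mu,y_\mu)$. Define
$$e_\mu(W)=y_\mu-x_\mu\cdot\theta_W(G_\mu),\qquad L(W)=|e(W)|_n^2,\qquad \mathcal E(W)=\mathbb E_{\rm new}(y_{\rm test}-\hat y)^2 .$$
There are $\Theta(n)$ parameters, so $L$ does not in general converge uniformly to its mean.

**Landscape observables.** Fix $p,q,R,K$. An *observable* is a quantity
$$F(L)=\mathop{\mathrm Q_1}_{W_1\in S_1}\cdots\mathop{\mathrm Q_p}_{W_p\in S_p}\ \psi\big(\mathbf W,\,L(\Phi_1\mathbf W),\dots,L(\Phi_q\mathbf W)\big),\qquad \mathbf W=(W_1,\dots,W_p).$$
Each $\mathrm Q_i$ is $\inf$ or $\sup$, and each $S_i\subset\mathcal W_R$ is nonempty. The maps $\Phi_j:\mathcal W_R^p\to\mathcal W_K$ and $\psi:\mathcal W_R^p\times\mathbb R^q\to\mathbb R$ are $K$-Lipschitz. These sets and maps are deterministic and may depend on $d$. The simplest example is the minimum of $L$ plus a Lipschitz penalty.

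## 3 Theoretical results and analysis

> **Result 1: Nonlinearity–noise equivalence at every depth.** Assume (A1)–(A3).
>
> (i) For every $R$, $\sup_{W\in\mathcal W_R}|\mathcal E(W)-\mathcal E^\circ(W)|\to0$.
>
> (ii) For every observable $F$ there are deterministic numbers $f_d$ such that $F(L)-f_d\to0$ and $F(L^\circ)-f_d\to0$ in probability.

The proof is in Appendices A and B. It needs no convexity and no relation between the tasks. Of the architecture it uses only (1) and the $O(d^2)$ parameter count.

**Attainable errors.** The function $\mathcal E^\circ$ is deterministic and Lipschitz, so
$$\inf_{W\in\mathcal W_R}\big(|L(W)-a|+|\mathcal E^\circ(W)-b|\big)$$
is an observable. Letting $(a,b)$ range over a fine finite grid shows that the Hausdorff distance between
$$\{(L(W),\mathcal E(W)):W\in\mathcal W_R\}\quad\text{and}\quad\{(L^\circ(W),\mathcal E^\circ(W)):W\in\mathcal W_R\}$$
tends to zero in probability. The same holds with a Lipschitz penalty added to the loss. In particular, if all $o(1)$-minimisers of the twin problem have ICL error tending to a common limit, those of the original problem have that limit too.

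**Gradient descent.** A non-convex problem can have near-minimisers with different test errors, so we also compare the weights chosen by an algorithm.

Let $\mathcal K\subset\mathcal W_R$ consist of the weights whose matrices all have the form $\mathrm{diag}(A,a)$, with $A\in\mathbb R^{d\times d}$ and $a\in\mathbb R$. This block structure follows Ahn et al. (2023). Give block-diagonal weights the Euclidean norm
$$\|W\|_*^2=\sum\big(\|A\|_F^2/d+a^2\big),$$
and take gradients and projections in this norm. Fix step sizes $h_t$, a weight decay $\lambda\ge0$ and a deterministic $W_0\in\mathcal K$. All layers are trained by
$$W_{t+1}=\Pi_{\mathcal K}\big((1-h_t\lambda)W_t-h_t\nabla L(W_t)\big).$$
On the $d\times d$ blocks this is an ordinary learning rate of $h_td$, which allows them to move by an amount comparable to their size.

> **Result 2: Equivalence along training.** Assume (A1)–(A3), and that $n^{-1}\sum_\mu\beta^\circ_\mu\beta_\mu^{\circ\top}$ and $\mathbb E_{\rm test}[\beta^\circ\beta^{\circ\top}]$ have operator norm $O(1/d)$. Then for every fixed $T$, in probability,
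> $$L(W_T)-L^\circ(W_T^\circ)\to0,\qquad \mathcal E(W_T)-\mathcal E^\circ(W^\circ_T)\to0 .$$

The proof is in Appendix C.

**The reduced model.** In the setting of Letey et al. (2026a),
$$y=f(w\cdot x/\sqrt d)+\mathcal N(0,\rho),$$
where $f$ has polynomial growth and orthonormal Hermite coefficients $a_m$. The prompts are split evenly among $k\asymp d$ independent tasks $w\sim\mathcal N(0,C_{\rm train})$. Test tasks have law $\mathcal N(0,C_{\rm test})$. Both covariances have trace $d$, and we assume that their operator norms are bounded. The twins are
$$\beta^\circ=a_1w/\sqrt d,\qquad \nu^\circ=\rho_{\rm nl}:=\rho+\sum_{m\ne1}a_m^2 .$$
The reduced predictor is $x_{\rm test}^\top\Gamma v$, where $v=\mathrm{diag}(I_d,d^{-1/2})G\iota$. It is a special case of $D=H=1$ and $V=\iota\iota^\top$. The ridge estimator $\Gamma^*$ minimises $J(\Gamma)=L(\Gamma)+\lambda\|\Gamma\|_F^2/d$ without constraints.

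> **Result 3: The single-index case.** In this setting Results 1 and 2 apply, conditionally on the training tasks, on an event of probability tending to one. Moreover, for every $\lambda>0$,
> $$\mathcal E(\Gamma^*)-\mathcal E^\circ(\Gamma^{*\circ})\to0\quad\text{in probability}.$$

The proof is in Appendix D, and it allows $a_1=0$. Sending $\lambda\to0$ after $d\to\infty$ gives, whenever the limits exist, the identity predicted by Letey et al. (2026a):
$$e^{\rm nonlinear}_{\rm ICL}(C_{\rm train},C_{\rm test},\rho)=e^{\rm linear}_{\rm ICL}(a_1^2C_{\rm train},a_1^2C_{\rm test},\rho_{\rm nl}).$$

**An error floor that depth cannot remove.** Take $C_{\rm test}=I_d$, $a_1\neq0$ and $\rho_{\rm nl}>0$, and let $X$ be the matrix of context covariates. The twin error is at least the Bayes risk of Gaussian linear regression,
$$\rho_{\rm nl}+\mathbb E\operatorname{tr}\big(dI/a_1^2+X^\top X/\rho_{\rm nl}\big)^{-1}.$$
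By the Marchenko–Pastur law this tends to the positive solution of
$$e_*=\rho_{\rm nl}+\frac{a_1^2e_*}{e_*+\alpha a_1^2}.$$
Result 1(i) gives $\liminf_d\inf_{\mathcal W_R}\mathcal E\ge e_*>\rho_{\rm nl}$ for all $D,H,R$. So the network cannot reach even the best linear predictor. This remains true when $f$ is invertible, $\rho=0$ and $\alpha>1$, although the context then determines $w$ exactly.

## 4 Conclusion

At the level of training and test errors, a linear-attention network sees a teacher only through its linear part and its residual variance. Depth, multiple heads and non-convex pretraining do not change this.

Our proofs use Gaussian covariates, squared loss, attention to context tokens only, and bounded weights for the deep model. Result 2 is restricted to block-diagonal weights. Result 3 assumes bounded task covariances, which is stronger than the trace condition in the heuristic derivation of Letey et al. (2026a). We do not compute the twin's error in closed form.

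## A Gaussian equivalent for a context

Constants never depend on $d$ or on the teacher. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of the length of a random vector.

We first approximate any teacher by a multi-index teacher. Smoothing and then keeping the leading eigenvectors of a gradient covariance is an idea used by Diakonikolas et al. (2023); see also Zahm et al. (2022). We combine it with Föllmer's coupling.

> **Lemma 1: Multi-index approximation.** Let $0<\eta<1/2$ and $2\le r\le d$. There are an orthogonal projection $P$ of rank $r$ with $P\beta^\circ=\beta^\circ$, and a coupling of $(x,y)$ with a pair $(\tilde x,\tilde y)$, where $x-\tilde x=\zeta+\delta$, such that:
>
> (a) $\tilde x\sim\mathcal N(0,I)$, and $P^\perp\tilde x$ is independent of $(P\tilde x,\tilde y)$;
>
> (b) $\|y-\tilde y\|_p\le C_p\eta$, and $\zeta\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le2\eta$;
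>
> (c) $\|\delta\|_p\le C_p\eta^{-2}$ and $\|\mathbb E\delta\delta^\top\|\le C\eta^{-4}/r$.

*Proof.* Let $\tilde y$ be the nearest point to $y$ in $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. It takes at most $3\eta^{-2}$ values, and $|y-\tilde y|\le\eta(1+y^2)$. Let $x'=\sqrt{1-\eta^2}\,x+\eta g$ for an independent standard Gaussian $g$, and set $\zeta=x-x'$. This gives (b).

We can also write $x=\sqrt{1-\eta^2}\,x'+\eta g'$, with $g'$ standard Gaussian and independent of $x'$. For each value $c$ of positive probability, $p_c(u)=\mathbb P(\tilde y=c\mid x'=u)$ is a Gaussian convolution. It is positive, smooth and bounded, with bounded gradient. Differentiating the Gaussian density gives
$$U:=\nabla\log p_{\tilde y}(x')=\eta^{-1}\sqrt{1-\eta^2}\;\mathbb E[g'\mid x',\tilde y].$$
A standard Gaussian vector conditioned on an event of probability $\pi$ has mean of length at most $\sqrt{2\log(1/\pi)}$, by Jensen's inequality for exponential moments. Therefore
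$$\mathbb Ee^{\eta^2|U|^2/2}\le\mathbb E[1/p_{\tilde y}(x')]\le3\eta^{-2},$$
so $\|U\|_p\le C_p\eta^{-2}$. Choose the range of $P$ to contain $\beta^\circ$ and the top $r-1$ eigenvectors of $\mathbb EUU^\top$. Then $\|P^\perp\mathbb E[UU^\top]P^\perp\|\le\mathbb E|U|^2/r$.

Föllmer's construction (see Lehec, 2013) is as follows. Let $h$ be positive, smooth and bounded, with bounded gradient, and reweight the Wiener measure of $(X_t)_{t\le1}$ in proportion to $h(X_1)$. By Girsanov's theorem and Bayes' rule,
$$X_t-\int_0^t\mathbb E[\nabla\log h(X_1)\mid\mathcal F_s]\,ds$$
is a Brownian motion under the new measure.

Apply this conditionally on $(Px',\tilde y)$, with $X_1=P^\perp x'$ and $h=p_{\tilde y}(Px'+\cdot)$. We obtain
$$P^\perp x'=g''+\delta,\qquad \delta=\int_0^1\mathbb E[P^\perp U\mid Px',\tilde y,\mathcal F_s]\,ds .$$
The conditional law of $g''$ is standard Gaussian on the range of $P^\perp$, so $g''$ is independent of $(Px',\tilde y)$. Setting $\tilde x=Px'+g''$ gives (a). Jensen's inequality gives (c). ∎

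Regard $\xi=(P\tilde x,\tilde y)$ and $\xi^\circ=(Px^\circ,y^\circ)$ as vectors in $\mathbb R^{r+1}$. Since $P\beta^\circ=\beta^\circ$, the vector $P^\perp x^\circ$ is independent of $\xi^\circ$.

> **Lemma 2: Matching by a rotation.** Let $B>r+1$, and let $\Xi$ and $\Xi^\circ$ each have $B$ i.i.d. rows, distributed as $\xi$ and $\xi^\circ$. There is $O=O(\Xi,\Xi^\circ)\in SO(B)$ with
> $$\|O\Xi-\Xi^\circ\|^2/B\le C(\eta+\eta^{-2}r^{-1/2}+\varepsilon_d)+Y,\qquad\|Y\|_p\le C_p\,r/\sqrt B .$$

*Proof.* Choose $O$ to map the isometric polar factor of $\Xi$ to that of $\Xi^\circ$. Positive semidefinite matrices satisfy $\|S^{1/2}-S'^{1/2}\|^2\le\|S-S'\|$ (Bhatia, 1997, Theorem X.1.1). Hence
$$\|O\Xi-\Xi^\circ\|^2\le\|\Xi^\top\Xi-\Xi^{\circ\top}\Xi^\circ\|.$$
Test the identity $\mathbb E[\tilde y\tilde x]-\beta=\mathbb E[(\tilde y-y)\tilde x]-\mathbb E[y(\zeta+\delta)]$ against unit vectors. Together with $|\mathbb E\tilde y^2-\mathbb Ey^2|\le C\eta$ and (A3), this bounds $\|\mathbb E\xi\xi^\top-\mathbb E\xi^\circ\xi^{\circ\top}\|$ by the first term. The Marcinkiewicz–Zygmund inequality in Frobenius norm bounds the two sampling errors by $C_pr/\sqrt B$ in $L^p$. ∎

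> **Lemma 3: Coupling of contexts.** There are a constant $C_0$, a sequence $\varepsilon_d'\to0$ and a coupling such that
> $$\|G\|,\|G^\circ\|\le C_0,\qquad\|G-G^\circ\|\le\varepsilon'_d$$
> with probability $1-O(d^{-p})$ for every $p$. All moments of $\|G\|$ and $\|G^\circ\|$ are bounded.

*Proof.* Let $Z$ have rows $(x_i,y_i)$, so $G=Z^\top Z/\ell$. The bounds on $\|G\|$ and $\|G^\circ\|$ follow from the norm bound for Gaussian matrices and from (A2), applied to $\ell^{-1}\sum y_i^2$.

Apply Lemma 1 to each row, with $\eta=d^{-1/24}$ and $r=\lceil d^{1/4}\rceil$, to obtain $\tilde Z=[\tilde X,\tilde y]$. The operator norm of $\ell^{-1}\sum\delta_i\delta_i^\top$ is at most $C_p\eta^{-4}(r^{-1}+\ell^{-1/2})$ in $L^p$, again by Marcinkiewicz–Zygmund. With Lemma 1(b), this bounds $\|Z-\tilde Z\|/\sqrt\ell$ by $C_pd^{-1/24}$ in $L^p$.

Draw $\Xi^\circ$ independently and apply Lemma 2 with $B=\ell$. The Gaussian matrix $\tilde XP^\perp$ is independent of $(\Xi,\Xi^\circ)$, and therefore so is $O\tilde XP^\perp$. Thus $O\tilde XP^\perp$ and $\Xi^\circ$ together form a twin context $Z^\circ$, and
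$$\|OZ-Z^\circ\|/\sqrt\ell\le C\sqrt{\varepsilon_d}+Y',\qquad\|Y'\|_p\le C_pd^{-1/48}.$$
The matrices $OZ$ and $Z$ have the same Gram matrix. Markov's inequality gives the claim with $\varepsilon'_d=C(\sqrt{\varepsilon_d}+d^{-1/50})$. ∎

**Proof of Result 1(i).** Averaging over the query gives $\mathcal E(W)=\mathbb E[\nu+|\beta-\theta_W(G)|^2]$. Apply (1), (A3) and Lemma 3, using Cauchy–Schwarz on the exceptional event. ∎

## B Equivalence of the training landscapes

### Uniform averages

> **Lemma 4: Uniform bounds.** Let $\mathcal T$ lie in a ball of radius $C$ in a normed space of dimension at most $Cn$.
>
> (a) Let $g_\mu$ be independent standard Gaussian vectors. Let $\vartheta_\mu:\mathcal T\to\mathbb R^d$ be deterministic and $C$-Lipschitz, with $|\vartheta_\mu|\le s\le C$. Then
> $$\mathbb E\sup_t\big|(g_\mu\cdot\vartheta_\mu(t))_\mu\big|_n^2\le C's^2\log(2+1/s).$$
>
> (b) Let $\varphi_\mu:\mathcal T\to[0,\Lambda]$ be independent random $\Lambda$-Lipschitz functions with $\mathbb E\varphi_\mu(t)\le s$. Then $\mathbb E\sup_tn^{-1}\sum_\mu\varphi_\mu(t)\le\omega_\Lambda(s)$, where $\omega_\Lambda(s)\to0$ as $s\to0$.

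*Proof.* The set $\mathcal T$ has $\epsilon$-nets of size $(1+C/\epsilon)^{Cn}$.

(a) At a fixed $t$, the norm has mean at most $s$ and is $s/\sqrt n$-Lipschitz in $g$. Its maximum over $N$ points therefore has mean at most $s(1+\sqrt{2\log N/n})$. Apply this to an $s$-net and to the increments between successive nets at scales $2^{-i}s$, and sum over $i$. This bounds the mean of the supremum. Its variance is at most $s^2/n$.

(b) For $u>0$ we have $\mathbb Ee^{u\varphi_\mu(t)}\le1+sue^{u\Lambda}$. On an $\epsilon$-net this gives the bound
$$\Lambda\epsilon+Cu^{-1}\log(1+C/\epsilon)+se^{u\Lambda}.$$
Choose $\epsilon$ small, then $u$ large, then $s$ small. ∎

Couple the contexts by Lemma 3, independently over prompts and independently of the queries. With probability tending to one, its bounds hold for all $n$ prompts. Conditioning on the contexts, Lemma 4(a) and concentration then give, for both $e$ and $e^\circ$ on any fixed ball,
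$$\sup_W|e(W)|_n\le C\ \text{ with probability}\to1,\qquad \sup_{\|W-W'\|\le s}|e(W)-e(W')|_n=O_{\mathbb P}\big(s\sqrt{\log(2+1/s)}\big).\tag{2}$$

Project $Z^\circ_\mu$, in Frobenius norm, onto the convex set $\{\|Z\|^2\le C_0\ell\}$. Let $\theta_\mu(W)$ be $\theta_W$ evaluated at the resulting Gram matrix. With probability tending to one, $\theta_\mu(W)=\theta_W(G_\mu^\circ)$ for all $\mu$ and $W$.

The vector $\theta_\mu(W)$ is bounded, Lipschitz in $W$, and $C/\sqrt d$-Lipschitz in the standard Gaussian matrix generating $Z_\mu^\circ$. Let $\phi_\mu$ be a bounded Lipschitz function of $\theta_\mu$ evaluated at a fixed number of weights. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi_\mu\le C/d$. So Lemma 4(b) gives, for each $p\ge2$,
$$\mathbb E\sup_{\rm weights}\frac1n\sum_\mu|\phi_\mu-\mathbb E\phi_\mu|^p\to0.\tag{3}$$

### Rotating the labels

> **Lemma 5: Comparison of smooth functionals.** Let $(W_a)$ be a deterministic finite list in a fixed ball, of any length. Let $\Psi$ be a $C^2$ function whose partial derivatives satisfy
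> $$|\Psi|\le C,\qquad\sum_a|\Psi_a|\le C,\qquad\sum_{a,a'}|\Psi_{aa'}|\le Cn .$$
> Then $\mathbb E\Psi\big((L(W_a))_a\big)-\mathbb E\Psi\big((L^\circ(W_a))_a\big)\to0$.

*Proof.* Fix $\eta$, $r$ and $B$. Call a change to the residual vector *negligible* if its $\sup_W|\cdot|_n$ norm vanishes in probability when we send $d\to\infty$, then $B\to\infty$, then $r\to\infty$, then $\eta\to0$. By (2) and the first two bounds on $\Psi$, negligible changes do not affect the conclusion.

**Step 1: a common form for the residuals.** Apply Lemma 1 to each query, using the projection $P$ of its teacher. Draw the $\xi_\mu^\circ$ independently, and build the twin query from $\xi^\circ_\mu$ and $P^\perp\tilde x_\mu$. Set
$$z_\mu(W)=\theta_\mu(W)\cdot P^\perp\tilde x_\mu,\qquad c_\mu(W)=(-P\theta_\mu(W),1),\qquad\bar c_\mu(W)=\mathbb Ec_\mu(W).$$
The following successive replacements in $e_\mu(W)$ are negligible.

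- Replace $\theta_W(G_\mu)$ by $\theta_\mu(W)$. This is Lemma 4(a) with $s=C\varepsilon_d'$.
- Replace $y_\mu$ by $\tilde y_\mu$, and remove $\zeta_\mu\cdot\theta_\mu(W)$. Each costs $O_{\mathbb P}(\eta)$, the second by Lemma 4(a).
- Remove $\delta_\mu\cdot\theta_\mu(W)$. Lemma 4(b) applies to $(\delta_\mu\cdot\theta_\mu)^2\mathbf 1\{|\delta_\mu|\le\Lambda\}$, whose mean is at most $C\eta^{-4}/r$. The remainder is at most $C|\delta_\mu|^4/\Lambda^2$, whose mean is at most $C\eta^{-8}/\Lambda^2$. Send $r\to\infty$ and then $\Lambda\to\infty$.
- The residual is now $\xi_\mu\cdot c_\mu-z_\mu$. Replace $c_\mu$ by $\bar c_\mu$, using Cauchy–Schwarz and (3) with $p=4$.

The last replacement also applies to the twin. So, up to negligible changes,
$$e_\mu=\xi_\mu\cdot\bar c_\mu-z_\mu,\qquad e_\mu^\circ=\xi^\circ_\mu\cdot\bar c_\mu-z_\mu .$$

Group the prompts into blocks of $B$ that share a teacher. At most $kB=o(n)$ are left over, and exchanging $\xi_\mu$ for $\xi_\mu^\circ$ on those is negligible. Within a block $b$, all $\bar c_\mu$ equal one vector $\bar c_b$. By Lemma 2, replacing $\Xi_b^\circ$ by $O_b\Xi_b$ is negligible. It remains to show that the rotations $O_b$ change $\mathbb E\Psi$ by $o(1)$.

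**Step 2: interpolation.** From now on constants may depend on $\eta,r,B$. Write $O_b=\exp(A_b)$, with $A_b$ antisymmetric and $\|A_b\|\le\pi$. Abbreviate $W_a$ to $a$. For $t\in[0,1]$ set
$$m_b(a)=\exp(tA_b)\,\Xi_b\bar c_b(a),\qquad e_b(a)=m_b(a)-z_b(a),\qquad u_b(a)=(1+|e_b(a)|^2)^{1/2}.$$
By Lemma 4(a) and $|m_b|\le C\|\Xi_b\|_F$,
$$\mathbb E\sup_a\frac1n\sum_b\big(u_b(a)^2+|m_b(a)|^4\big)\le C.\tag{4}$$
Antisymmetry gives $e_b^\top A_bm_b=e_b^\top A_bz_b$. Hence, for the interpolated losses,
$$\frac d{dt}\mathbb E\Psi=\frac2n\sum_{a,b}\mathbb E\big[\Psi_a\,e_b(a)^\top A_bz_b(a)\big].\tag{5}$$

The weights can concentrate a constant fraction of the loss on $o(n)$ prompts. To control this, fix $\gamma\in(0,1)$ and insert the damping factor $\chi_b(a)=u_b(a)^{-\gamma}$ into each term of (5). We have $1-\chi_b\le\gamma\log u_b\le2\gamma\sqrt{u_b}$, so
$$(1-\chi_b)\,|e_b^\top A_bm_b|\le C\gamma\,u_b^{3/2}|m_b|\le C\gamma\,(u_b^2+|m_b|^4).$$
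By (4), the insertion changes (5) by at most $C\gamma$.

**Step 3: integration by parts.** Condition on the contexts and on all $\xi_\mu,\xi_\mu^\circ$. The processes $z_\mu$ are then independent, centred and Gaussian, with covariances
$$q_\mu(a,a')=\theta_\mu(a)^\top P^\perp\theta_\mu(a').$$
Let $Q_b=\mathrm{diag}(q_\mu)_{\mu\in b}$. Dropping the index $b$, Gaussian integration by parts gives
$$\begin{aligned}\mathbb E\big[\Psi_a\chi(a)\,e(a)^\top Az(a)\big]={}&-\frac2n\sum_{a'}\mathbb E\big[\Psi_{aa'}\,\chi(a)\,e(a)^\top AQ(a,a')e(a')\big]\\&+\gamma\,\mathbb E\big[\Psi_a\,u(a)^{-\gamma-2}\,e(a)^\top AQ(a,a)e(a)\big].\end{aligned}$$
Differentiating the factor $e(a)$ contributes nothing, because $A$ has zero diagonal. The second line contributes at most $C\gamma$ to (5).

In the first line write $Q_b=\bar q_bI+\Delta_b$, where $\bar q_b=\mathbb Eq_\mu$ is common to the block. Both $\Psi_{aa'}$ and $\bar q_b(a,a')$ are symmetric in $(a,a')$, while $e(a)^\top Ae(a')$ is antisymmetric. In the sum of the $\bar q_b$ terms over $(a,a')$, we may therefore replace $\chi(a)$ by $(\chi(a)-\chi(a'))/2$. Now
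$$|\chi(a)-\chi(a')|\,u(a)u(a')\le\gamma\Big|\log\frac{u(a)}{u(a')}\Big|\,u(a)u(a')\le\gamma\big(u(a)^2+u(a')^2\big).$$
By (4) and $\sum|\Psi_{aa'}|\le Cn$, these terms contribute at most $C\gamma$.

By Hölder's inequality and (4), the $\Delta_b$ terms contribute at most
$$C\,\mathbb E\sup_{a,a'}\frac1n\sum_b\|\Delta_b(a,a')\|\,u_b(a)^{1-\gamma}u_b(a')\le C\Big(\mathbb E\sup_{a,a'}\frac1n\sum_b\|\Delta_b(a,a')\|^{2/\gamma}\Big)^{\gamma/2}.$$
This tends to zero by (3). Thus $\limsup_d\sup_t|\frac d{dt}\mathbb E\Psi|\le C\gamma$, with $C$ independent of $\gamma$. Let $\gamma\to0$. ∎

### Proof of Result 1(ii)

The twin data are linear functions of independent standard Gaussians. Consider the event on which $\|G_\mu^\circ\|\le C_0$ and $|x_\mu^\circ|\le2\sqrt d$ for all $\mu$, and $\sup L^\circ\le C$. Its probability tends to one.

On this event each $e_\mu^\circ(W)$ is $C$-Lipschitz in the Gaussians of prompt $\mu$. So $F(L^\circ)$ is $C/\sqrt n$-Lipschitz there. Extend it to the whole space with the same Lipschitz constant, and let $f_d$ be the mean of the extension. The Poincaré inequality gives $F(L^\circ)-f_d\to0$ in probability.

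Next we smooth $F$, in the manner usual in universality proofs (Montanari and Saeed, 2022; Han and Shen, 2023).

1. Replace each $S_i$ by an $s$-net. By (2), the error vanishes in probability as $s\to0$, uniformly for large $d$.
2. Mollify $\psi$ at scale $s$ in its last $q$ arguments. The error is at most $Cs$.
3. Replace each maximum or minimum by $\pm(\Lambda n)^{-1}\log\sum\exp(\pm\Lambda n\,\cdot)$. The error is at most $C\log(1+C/s)/\Lambda$.

Suppose some functions have gradients of $\ell^1$ norm at most $K_1$ and Hessians of entrywise $\ell^1$ norm at most $K_2n$. Their soft maximum or minimum then obeys the bounds $K_1$ and $(K_2+2\Lambda K_1^2)n$.

Lemma 5 therefore applies to $h(F_{\rm smooth}-f_d)$, where $h(t)=t^2/(1+t^2)$. Send $d\to\infty$, then $\Lambda\to\infty$, then $s\to0$. We obtain $\mathbb Eh(F(L)-f_d)\to0$. ∎

## C Equivalence of gradient descent

We prove that gradient descent is stable in the twin model, and then transfer trajectories using Result 1. Lemmas 6 and 7 concern only the twin, so we drop the circles in them.

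> **Lemma 6: Continuity in the training norm.** Uniformly over block-diagonal $W,W'$ in a fixed ball,
> $$\frac1n\sum_\mu\mathbb E|\theta_\mu(W)-\theta_\mu(W')|^2\le C\|W-W'\|_*^2+o(1).$$
> The same bound holds for a test prompt. Hence $|\mathcal E(W)-\mathcal E(W')|\le C\|W-W'\|_*+o(1)$.

*Proof.* By telescoping, $\theta_W-\theta_{W'}$ is a sum of $O(1)$ terms $Y\Delta v$. Here $Y$ is bounded when $\|G\|\le C_0$, and $\Delta$ is a matrix of $W-W'$ or its transpose. The vector $v$ has the form $Y_0GY_1\cdots GY_p\iota$, with deterministic, bounded, block-diagonal $Y_i$. It suffices to bound the average of $\mathbb E|\Delta v|^2$.

The Poincaré inequality gives $\|\operatorname{Cov}v\|\le C/d$. Therefore
$$\mathbb E|\Delta v|^2\le|\Delta\,\mathbb Ev|^2+C\|\Delta\|_F^2/d .$$

Let $\Sigma$ be the covariance of a token, and expand $\mathbb Ev$ by Wick's formula. Each pairing gives a word in the $Y_i$, $Y_i^\top$ and $\Sigma$, applied to $\iota$. Its coefficient is $\ell^{a-p}$ times a product of $b$ traces of such words, where $a$ and $b$ depend only on the pairing.

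We have $a+b\le p$. To see this, take all matrices to be the identity of size $\ell$. The terms are then $\ell^{a+b-p}\ge0$, and they sum to a bounded Wishart moment. So all coefficients are bounded.

Now substitute
$$\Sigma=\mathrm{diag}(I,0)+\beta\iota^\top+\iota\beta^\top+(\mathbb Ey^2)\iota\iota^\top,$$
viewing $\beta$ in $\mathbb R^{d+1}$. This writes $\mathbb Ev$ as a combination, with bounded coefficients, of $\iota$ and $O(1)$ vectors $Y'\beta$. The $Y'$ are products of the $Y_i$ and their transposes, and do not depend on the teacher.

Finally, $|\Delta\iota|\le\|W-W'\|_*$. By the hypothesis of Result 2, the average of $|\Delta Y'\beta|^2$ over training prompts, or over test teachers, is at most $C\|\Delta\|_F^2/d$. ∎

For $S\subset[n]$, let $L_S=n^{-1}\sum_{\mu\notin S}e_\mu^2$. Call $W'_0=W_0,W'_1,\dots,W'_T\in\mathcal K$ an *$(S,\kappa)$-path* if, for all $t<T$ and $U\in\mathcal K$,
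$$\big\langle W'_{t+1}-(1-h_t\lambda)W'_t+h_t\nabla L_S(W'_t),\;W'_{t+1}-U\big\rangle_*\le\kappa.\tag{6}$$
The unique $(S,0)$-path is projected gradient descent on $L_S$. Denote it by $W^S_t$, so that $W_t=W_t^\emptyset$.

> **Lemma 7: Stability.** Let $\kappa_d\to0$ be deterministic and let $t\le T$. Uniformly over $|S|\le\kappa_dn$ and all $(S,\kappa_d)$-paths,
> $$\|W'_t-W_t\|_*\to0\quad\text{and}\quad|e(W_t')-e(W_t)|_n\to0\qquad\text{in probability}.$$

*Proof.* The first claim is trivial at $t=0$. Assume it at time $t$, for every sequence $\kappa_d\to0$. We prove the second claim at time $t$ and the first at time $t+1$. For an arbitrary $\kappa_d\to0$, let
$$\mathcal N=\{W\in\mathcal K:\|W-W_t\|_*\le\kappa_d\}.$$

**Step 1: small sets of prompts carry little loss.** We show that
$$\sup_{W\in\mathcal N,\ |S|\le\kappa_dn}|\mathbf 1_S\,e(W)|_n\to0\quad\text{in probability}.\tag{7}$$
The labels contribute $o(1)$, by Cauchy–Schwarz and their fourth moments.

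For the predictions, the induction hypothesis gives a sequence $\kappa'_d\to0$ with the following property. With probability tending to one, $\|W-W_t^S\|_*\le\kappa_d'$ for all such $W$ and $S$. For fixed $s>0$, each matrix of $W-W_t^S$ then has $o(d)$ singular values above $s$. All such differences lie within $2s$, in operator norm, of a deterministic bounded set of $e^{o(n)}$ points. There are also only $e^{o(n)}$ choices of $S$.

Fix $S$ and one of these points $U$. The weights $W^S_t+U$ do not depend on the queries in $S$. Conditionally on all other data,
$$\big|\mathbf 1_S\,(x_\mu\cdot\theta_\mu(W_t^S+U))_\mu\big|_n$$
has mean at most $C\sqrt{\kappa_d}$ and is $C/\sqrt n$-Lipschitz in those queries. Gaussian concentration and a union bound show that it is $o_{\mathbb P}(1)$, uniformly in $(S,U)$. Apply (2) and let $s\to0$ to obtain (7).

**Step 2: continuity outside a small set.** Consider all $W,W'\in\mathcal K$ with $\|W-W'\|_*\le\kappa_d$, and all block-diagonal $U$ with $\|U\|\le2R$. Let $\vartheta_\mu$ be either
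$$\theta_\mu(W)-\theta_\mu(W')\qquad\text{or}\qquad\partial_U\theta_\mu(W)-\partial_U\theta_\mu(W').$$
Since $\theta_\mu$ is a polynomial of bounded degree in $W$, the derivative $\partial_U\theta_\mu(W)$ is a fixed linear combination of finitely many values $\theta_\mu(W+iU)$, $i=0,1,\dots$.

Lemma 6 and (3) therefore give a sequence $s_d\to0$ such that $\sup n^{-1}\sum_\mu|\vartheta_\mu|^2\le s_d^3$ with probability tending to one. The set $S'=\{\mu:|\vartheta_\mu|>s_d\}$ then has at most $s_dn$ elements.

Outside $S'$, the vector $\vartheta_\mu$ equals its projection onto the ball of radius $s_d$, and that projection is Lipschitz in $(W,W',U)$. By Lemma 4(a), uniformly in $(W,W',U)$,
$$\big|\mathbf 1_{S'^c}\,(x_\mu\cdot\vartheta_\mu)_\mu\big|_n\to0\quad\text{in probability}.\tag{8}$$

**Step 3: the next iterate.** Use (8) outside $S'$, and (7) on $S'$ with $\kappa_d+s_d$ in place of $\kappa_d$. This gives $\sup_{\mathcal N}|e(W)-e(W_t)|_n\to0$. Since $\kappa_d$ was arbitrary, the second claim follows.

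Next,
$$\partial_UL_S(W)=-\frac2n\sum_{\mu\notin S}e_\mu(W)\;x_\mu\cdot\partial_U\theta_\mu(W).$$
By Lemma 4(a), the second factor has $|\cdot|_n$ norm $O_{\mathbb P}(1)$, uniformly. For $W\in\mathcal N$ and $|S|\le\kappa_dn$ we can thus make three changes, each at a uniform cost $o_{\mathbb P}(1)$:

- replace $e(W)$ by $e(W_t)$;
- restore the terms in $S$, by (7);
- replace $\partial_U\theta_\mu(W)$ by $\partial_U\theta_\mu(W_t)$, by (8) outside $S'$ and (7) on $S'$.

Hence $\partial_UL_S(W'_t)-\partial_UL(W_t)\to0$ uniformly. Add (6) for the approximate path, tested at $W_{t+1}$, to (6) for the exact path, tested at $W'_{t+1}$. With $U=W'_{t+1}-W_{t+1}$, the sum gives
$$\|U\|_*^2\le\kappa_d+C\|W'_t-W_t\|_*+C|\partial_UL_S(W_t')-\partial_UL(W_t)|\to0 .\qquad∎$$

**Proof of Result 2.** By (2), the pair $(L(W_T),\mathcal E^\circ(W_T))$ lies in a fixed bounded region with probability tending to one. Cover this region by finitely many squares $\square$ of side $\epsilon$. Let $\mathrm{def}_t$ be the left side of (6) with $S=\emptyset$, and set
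$$F_\square(L)=\inf_{W'_1,\dots,W'_T\in\mathcal K}\ \sup_{U\in\mathcal K}\Big[\max_{t<T}\mathrm{def}_t+\operatorname{dist}\big((L(W'_T),\mathcal E^\circ(W'_T)),\square\big)\Big].$$
The loss is a polynomial of bounded degree, so its directional derivatives are fixed linear combinations of its values. Hence $F_\square$ is an observable. Taking $U=W'_1$ shows that $\sup_U\max_t\mathrm{def}_t\ge0$.

For the square containing $(L(W_T),\mathcal E^\circ(W_T))$ we have $F_\square(L)=0$. Result 1(ii), applied to each of the finitely many squares, gives $F_\square(L^\circ)=o_{\mathbb P}(1)$ for that square.

So the twin has an $(\emptyset,o(1))$-path whose final errors lie within $o(1)$ of $\square$. By Lemmas 6 and 7, so does $(L^\circ(W^\circ_T),\mathcal E^\circ(W_T^\circ))$. Let $\epsilon\to0$ and apply Result 1(i). ∎

## D The single-index case

### Checking the assumptions

Let $\sigma=|w|/\sqrt d$ and $g\sim\mathcal N(0,1)$. Then
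$$\beta=\mathbb E_g[gf(\sigma g)]\,w/|w|,\qquad\mathbb Ey^2=\rho+\mathbb E_gf(\sigma g)^2 .$$
Both expectations are continuous at $\sigma=1$, by dominated convergence applied to the Gaussian density.

The covariances are bounded, so $|\sigma-1|\le d^{-1/4}$ outside an event of probability $e^{-c\sqrt d}$. Thus (A2) and (A3) hold for all training tasks with probability tending to one. By Cauchy–Schwarz, exceptional test tasks contribute $o(1)$ to $\mathcal E$ and $\mathcal E^\circ$, uniformly on $\mathcal W_R$. The extra hypothesis of Result 2 follows from the norm bound for Gaussian matrices, since $k\asymp d$.

### Removing the norm constraint

Let $\Gamma_R$ minimise $J$ over $\|\Gamma\|\le R$.

> **Lemma 8: The ridge estimator is nearly bounded.** For $R\ge1$,
> $$\mathbb E\|\Gamma^*-\Gamma_R\|_F^2/d\le C(R^{-1}+d^{-1/2})^{1/2}.$$

*Proof.* We use a leave-one-out argument in the style of El Karoui (2018). Here $O(a)$ denotes a variable whose $L^p$ norm is at most $C_pa$ for every $p$ and all large $d$. The randomness of the tasks is included, and constants do not depend on $R$.

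At least $cd$ eigenvalues of each task covariance exceed $1/2$, so $1/\sigma=O(1)$. For a fixed unit vector $b$, it follows that $b\cdot\beta$ and $b\cdot v$ are $O(d^{-1/2})$. Hence, for a matrix $A$ independent of the prompt and its task,
$$|Av|,\ |A^\top\beta|=\|A\|_F\,O(d^{-1/2}).\tag{9}$$

Fix a prompt $\mu$, with data $x,y,v$ and linear part $\beta$. Let $\Gamma$ minimise $J$ with this prompt deleted. Let $\Gamma'$ minimise $J$ with all prompts of its task deleted. Comparison with the zero matrix shows that $\Gamma^*$, $\Gamma$ and $\Gamma'$ have Frobenius norm $O(\sqrt d)$. Strong convexity and (9) give
$$\frac\lambda d\|\Gamma-\Gamma'\|_F^2\le\frac1n\sum_{\mu'\text{ in the task}}e_{\mu'}(\Gamma')^2=O(1/k).$$
Since $k\asymp d$, applying (9) to $\Gamma'$ shows that $|\Gamma v|$ and $|\Gamma^\top\beta|$ are $O(1)$.

By the Sherman–Morrison formula,
$$\|\Gamma^*-\Gamma\|_F=O(d^{-1/2}),\qquad e_\mu(\Gamma^*)=\frac{e_\mu(\Gamma)}{1+x^\top Mx},$$
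where $M\succeq0$ does not depend on the query and $\|M\|\le d|v|^2/(n\lambda)$. Thus $x^\top Mx=\operatorname{tr}M+O(d^{-1/2})$ and $\operatorname{tr}M=O(1)$.

Let $\varphi(t)=t^3/(t^2+R^2)$ act on singular values. Let $\mathsf H,\mathsf H^*$ be the symmetric dilations of $\Gamma,\Gamma^*$. Set $\Delta=\mathsf H^*-\mathsf H$, $N=(I+i\mathsf H/R)^{-1}$ and $N'=(I+i\mathsf H^*/R)^{-1}$. The resolvent identity gives
$$\varphi(\mathsf H^*)-\varphi(\mathsf H)=\operatorname{Re}\big[(I-N')\Delta+N'\Delta(I-N)\big].$$
We have $\|N'\|\le1$ and $|(I-N)b|\le|\mathsf Hb|/R$, and likewise for $N'$. Since $|\Gamma^\top x|=O(\sqrt d)$ and $|\Gamma v|=O(1)$, it follows that
$$x^\top\varphi(\Gamma^*)v=x^\top\varphi(\Gamma)v+O(1/R).\tag{10}$$
Averaging over the query now gives
$$\mathbb E\big[e_\mu(\Gamma^*)\,x^\top\varphi(\Gamma^*)v\big]=\mathbb E\frac{(\beta-\Gamma v)\cdot\varphi(\Gamma)v}{1+\operatorname{tr}M}+O(R^{-1}+d^{-1/2}).$$
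For $t\ge0$ we have $0\le\varphi(t)\le\min\big(t,t^2/(2R)\big)$. Therefore
$$\Gamma v\cdot\varphi(\Gamma)v\ge|\varphi(\Gamma)v|^2,\qquad|\beta\cdot\varphi(\Gamma)v|\le\frac{|\Gamma^\top\beta|\,|\Gamma v|}{2R}=O(1/R).$$

Pair the stationarity equation $(\lambda/d)\Gamma^*=n^{-1}\sum_\mu e_\mu(\Gamma^*)x_\mu v_\mu^\top$ with $\varphi(\Gamma^*)$. With $\Gamma$, $v$ and $M$ depending on $\mu$, we obtain
$$\frac\lambda d\,\mathbb E\|\varphi(\Gamma^*)\|_F^2+\frac1n\sum_\mu\mathbb E\frac{|\varphi(\Gamma)v|^2}{1+\operatorname{tr}M}\le C(R^{-1}+d^{-1/2}).$$
Cauchy–Schwarz removes the denominator at the cost of a square root. Since $J$ is quadratic with minimiser $\Gamma^*$, (10) yields
$$\begin{aligned}\mathbb E\big[J(\Gamma^*-\varphi(\Gamma^*))-J(\Gamma^*)\big]&=\frac1n\sum_\mu\mathbb E\big(x_\mu^\top\varphi(\Gamma^*)v_\mu\big)^2+\frac\lambda d\,\mathbb E\|\varphi(\Gamma^*)\|_F^2\\&\le C(R^{-1}+d^{-1/2})^{1/2}.\end{aligned}$$
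The matrix $\Gamma^*-\varphi(\Gamma^*)$ has operator norm at most $R/2$. So the same bound holds for $\mathbb E[J(\Gamma_R)-J(\Gamma^*)]$, and strong convexity completes the proof. ∎

### Proof of Result 3

The predictors with $\|\Gamma\|\le R$ form a subset of $\mathcal W_R$, and the ridge penalty is Lipschitz in the corresponding weights. For an interval $I$, consider the observables
$$\inf_{\|\Gamma\|\le R}J(\Gamma)\qquad\text{and}\qquad\inf_{\|\Gamma\|\le R}\big[J(\Gamma)+\operatorname{dist}(\mathcal E^\circ(\Gamma),I)\big].$$
They are equal when $I$ contains $\mathcal E^\circ(\Gamma_R)$. Apply Result 1(ii) to a finite grid of intervals of length $\epsilon$. It shows that the twin has an $o(1)$-minimiser whose error is within $\epsilon+o(1)$ of $\mathcal E^\circ(\Gamma_R)$.

By strong convexity, this near-minimiser is within $o(\sqrt d)$ of $\Gamma_R^\circ$ in Frobenius norm. By (9), both test errors are Lipschitz in $\|\cdot\|_F/\sqrt d$ on sets bounded in that norm. Together with Result 1(i), this gives $\mathcal E(\Gamma_R)-\mathcal E^\circ(\Gamma_R^\circ)\to0$ in probability.

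The twin is itself a single-index model, so Lemma 8 applies to both problems. Letting $R\to\infty$ proves Result 3. ∎
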